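# Lower bounds for storing and extracting nondecomposable solutions to group equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Jach, Köppe and Weismantel precompute a database of the nondecomposable solutions of the master group equation modulo $n$ and read off from it the solutions that an application requires. We determine how far such a database can be compressed by circuits of unions and Minkowski sums, a model that includes decision diagrams with arbitrary variable orders. For all large $n$ and every right-hand side, the smallest circuit has size $2^{\Theta(\sqrt n)}$. It is therefore at least a fixed power of the length of the explicit list. The proof embeds a bounded-degree expander with $\Omega(\sqrt n)$ vertices into a single congruence. We also show that the convex hull of the nondecomposable 0/1 solutions has extension complexity $2^{\Omega(\sqrt n/\log^{5/2}n)}$. Under the Exponential Time Hypothesis, listing the inhomogeneous nondecomposable solutions within given variable bounds takes time $2^{\sqrt n/(\log n)^{O(1)}}$ in the worst case, even if the list is short. The homogeneous ones can be listed in time quasi-polynomial in $n$ and their number.

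**Keywords:** Gomory corner polyhedron – irreducible group solutions – decision diagrams – extended formulations – enumeration

---

## 1 Introduction

Gomory (1969) relaxed an integer program to an equation in a finite abelian group. When the group is cyclic of order $n$, all such relaxations can be studied through the master equation

$$x_1+2x_2+\dots+(n-1)x_{n-1}\equiv d \pmod n,\qquad x\in\mathbb Z_+^{n-1}. \tag{1}$$

A solution is called *homogeneous* if $d\equiv0$. We write $e^i$ for the unit vectors.

**Definition 1.** A nonzero solution $x$ of (1) is *irreducible*, or *nondecomposable*, if no other nonzero solution $\tilde x$ satisfies $\tilde x\le x$. The set of irreducible solutions is denoted by $H_n(d)$.

An automorphism $\phi$ of $\mathbb Z_n$ permutes the coordinates and maps $H_n(d)$ onto $H_n(\phi(d))$. Let $R_n$ be any system of representatives of the orbits in $H_n(0)$, and let $I_n=\bigcup_{d\not\equiv0}H_n(d)$.

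Köppe et al. (2004) use irreducible solutions as the columns of a reformulation. Jach et al. (2006) use them to compute simultaneous lifting coefficients. To this end they tabulate $R_n$ for $n\le52$, where the table has reached 984 646 entries, and they extract from it the solutions compatible with the variables and bounds of a given problem. Two improvements suggest themselves. One could store the table in a factored form, and one could compute only the part of it that is needed. This paper gives limits for both.

For the first question we use the following model; see Jukna (2016).

**Definition 2.** A *Minkowski circuit* is an acyclic digraph whose nodes carry subsets of $\mathbb Z_+^{n-1}$. A source carries $\{0\}$ or some $\{e^i\}$. Every other node has two incoming arcs and carries either the union or the Minkowski sum of the sets at their tails. We denote by $L(X)$ the least number of nodes of a circuit in which some node carries $X$.

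Suppose the arcs of an acyclic network are labelled by vectors $je^i$ with $0\le j\le n$, and $X$ is the set of label sums of its source–sink paths. If the network has $s$ arcs, then $L(X)=O(s+n^2)$. Thus the model covers tries and decision diagrams, even nondeterministic ones in which every path has its own variable order.

**Example 3.** The vectors with $\sum_i ix_i=n$ correspond to the partitions of $n$ into at least two parts. They lie in $H_n(0)$, and there are $2^{\Theta(\sqrt n)}$ of them. The recursion

$$P_0=\{0\},\qquad P_j=\bigcup_{1\le i\le\min\{j,n-1\}}\big(P_{j-i}+\{e^i\}\big)$$

produces them all with $O(n^2)$ nodes.

So the number of irreducible solutions is no obstacle to compression. Our main result is that the whole database nevertheless admits at most polynomial savings:

$$L(H_n(d)),\quad L(R_n),\quad L(I_n)\ =\ 2^{\Theta(\sqrt n)}.$$

This is proved in section 3 for all large $n$ and all $d$, with no complexity assumption. There we also bound the extension complexity of the convex hull of the irreducible 0/1 solutions. Section 4 concerns the second question. With variable bounds and $d\not\equiv0$, the time $2^{O(\sqrt n)}$ of a scan through the table is optimal up to logarithmic factors in the exponent, assuming the Exponential Time Hypothesis. For $d\equiv0$ we give an output-sensitive algorithm. Section 2 contains the construction behind the main result.

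Earlier work on $H_n(d)$ has concentrated on its cardinality and structure; see Dixmier et al. (1987), Harris and Wehlau (2006), Nguyen and Vu (2009) and Pommerening (2017). We know of no previous superpolynomial lower bound on the size of its factored representations. Durand et al. (2002) showed that recognizing the Hilbert basis of a linear Diophantine system is strongly coNP-complete when the number of equations is unrestricted. Here there is one congruence, the modulus is written in unary, and irreducibility can be tested in polynomial time.

Expanders are a known source of lower bounds for decomposable circuits (Bova et al., 2014). The difficulty in our setting is to fit one into (1) without losing a growing factor in the exponent. The closest construction we know is that of Alon et al. (2012). They label a $k$-vertex expander by $1,\dots,k$ so that only $O(\log k)$ label sums occur along edges, and they show that this number is optimal. We need in addition that the degrees are bounded and that no nonadjacent pair has the sum of an edge.

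## 2 Irreducible group solutions and stable sets

In this section we bound the size of the database from above, and then show that it contains the stable sets of a large expander.

Call $x\in\mathbb Z_+^{n-1}$ *zero-sum free* if there is no nonzero homogeneous solution $y\le x$. This can be tested in polynomial time by dynamic programming over $\mathbb Z_n$. The vectors in $I_n$ are the nonzero zero-sum free vectors, and the vectors in $H_n(0)$ arise from them by adding the unique unit vector that makes the sum vanish. All irreducible solutions satisfy $\|x\|_1\le n$ (Jach et al., 2006, Theorems 4 and 5).

For prime $n$ and bounded entries, Nguyen and Vu (2009) prove a sharper form of the next estimate. We need only the coarse form, but for every $n$. The proof uses the growth function of Erdős and Heilbronn and an averaging argument in the manner of Olson (1975).

**Theorem 4.** *There are $2^{O(\sqrt n)}$ zero-sum free vectors. Hence $I_n$ and $H_n(0)$ have $2^{O(\sqrt n)}$ elements and can be listed in time $2^{O(\sqrt n)}$.*

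*Proof.* We first count zero-sum free subsets of $\mathbb Z_n$. For $B\subseteq\mathbb Z_n$ put $\lambda_B(a)=|(B+a)\setminus B|$. This function of $a$ is even and subadditive. Suppose $0\in B$. Call $a$ *regular* for $B$ if $-a\notin B$ and $\lambda_{B\cap U}(a)<|B\cap U|/18$ for every subgroup $U$ containing $a$.

We claim that the set $A$ of regular elements with $\lambda_B(a)\le j$ has at most $18j$ elements. Assume $A\neq\emptyset$. Let $U$ be the subgroup generated by $A$, and let $D$ be the smaller of $B\cap U$ and $U\setminus B$. On $U$ we have $\lambda_D=\lambda_{B\cap U}\le\lambda_B$.

Put $Y=A\cup(-A)\cup\{0\}$ and $h=\lceil2|D|/|Y|\rceil$, and let $W$ be the set of sums of $3h$ elements of $Y$. Either $W=U$, or $W$ contains $h$ disjoint translates of $Y$, centred at every third point of a shortest path in the Cayley graph. In both cases $|W|\ge2|D|$. Since $\sum_{w\in W}|(D+w)\cap D|\le|D|^2$, some $w\in W$ has $\lambda_D(w)\ge|D|/2$. By subadditivity, some $a\in A$ has

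$$\lambda_{B\cap U}(a)\ge\frac{|D|}{6h}\ge\frac1{18}\min\{|B\cap U|,\ |U\setminus B|,\ |Y|\}.$$

As $a$ is regular, the minimum is not $|B\cap U|$. The other two numbers are at least $|A|$, because $-A\subseteq U\setminus B$. This proves the claim.

Now let $a_1,\dots,a_t$ be any ordering of a zero-sum free set. Let $B_i$ be the set of subset sums of $a_1,\dots,a_i$, including $0$. Then $-a_i\notin B_{i-1}$ and $\sum_i\lambda_{B_{i-1}}(a_i)<n$. If $a_i$ is not regular for $B_{i-1}$, then $|B_i\cap U|\ge\frac{19}{18}|B_{i-1}\cap U|$ for some subgroup $U$. There are $n^{o(1)}$ subgroups, so this happens $n^{o(1)}$ times. The positions and values of these elements can be chosen in $2^{o(\sqrt n)}$ ways.

We specify every other $a_i$ by its rank among the regular elements, sorted by $\lambda_{B_{i-1}}$. By the claim, these ranks add up to at most $18n$, which leaves at most $(18n)^t/t!$ choices. Each set has $t!$ orderings, so the number of zero-sum free sets is at most

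$$2^{o(\sqrt n)}\sum_t\frac{(18n)^t}{(t!)^2}=2^{O(\sqrt n)}.$$

It remains to count the zero-sum free vectors $x$ with a given support. We use two facts. A zero-sum free set $A$ has at least $|A|^2/9$ nonzero subset sums (Olson, 1975). If a zero-sum free multiset is split into parts, it has at least as many nonzero subset sums as its parts have in total (Scherk, 1955).

For $A_j=\{i:x_i\ge2^j\}$ these facts give $2^j|A_j|^2\le9n$. The binary lengths of the nonzero entries of $x$ therefore add up to $\sum_{j\geq0}|A_j|=O(\sqrt n)$. A prefix code describes the entries with $O(\sqrt n)$ bits.

Finally, zero-sum free vectors are closed under decreasing entries, so they can be listed by backtracking. □

We now turn to graphs. The following notion is a variant of the sum graphs of Harary (1990).

**Definition 5.** A *sum labelling of range $K$* of a graph $\Gamma=(V,E)$ is an injection $\ell\colon V\to\{0,\dots,K\}$ with the following property. If $S=\{\ell(v)+\ell(w):vw\in E\}$ is the set of *edge sums*, then no two distinct nonadjacent vertices have their label sum in $S$.

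We shall obtain sum labellings from colourings.

**Lemma 6.** *Let $G$ be a product of $\rho$ finite cyclic groups. Give each vertex $v$ of $\Gamma$ one of $C$ colours $\chi(v)$ and a position $z(v)\in G$, so that $v\mapsto(\chi(v),z(v))$ is injective. Suppose that every unordered pair of colours has a set $S_{\chi\chi'}\subseteq G$ such that distinct vertices $v,w$ are adjacent exactly if $z(v)+z(w)\in S_{\chi(v)\chi(w)}$. Then $\Gamma$ has a sum labelling of range $O(2^\rho C^2|G|)$ with at most $2^\rho\sum|S_{\chi\chi'}|$ edge sums.*

*Proof.* Let the cyclic factors have orders $m_1,\dots,m_\rho$. Read the least nonnegative coordinates of $z(v)$ as the digits of a number $\bar z(v)$ in the mixed radix $(2m_1,\dots,2m_\rho)$. Take nonnegative integers $\sigma_1,\dots,\sigma_C=O(C^2)$ whose sums $\sigma_i+\sigma_j$, $i\le j$, are distinct (Erdős and Turán, 1941). Put

$$\ell(v)=2^\rho|G|\,\sigma_{\chi(v)}+\bar z(v).$$

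No carries occur when two labels are added. Their sum thus determines the pair of colours and $z(v)+z(w)$, and hence adjacency. Each element of $G$ arises from at most $2^\rho$ vectors of digit sums. □

Given a sum labelling of range $M\ge1$, we set

$$a_v=20M+\ell(v)\quad(v\in V),\qquad b_s=30M-s\quad(s\in S),\qquad g=70M. \tag{2}$$

Then $20M\le a_v\le21M$ and $28M\le b_s\le30M$. Two of the numbers $a_v,b_s$ add up to at most $60M$, and four to at least $80M$. Three of the $a_v$ give at most $63M$, and three numbers including two of the $b_s$ give at least $76M$. This proves the following.

**Property 7.** *A multiset of numbers $a_v$ and $b_s$ in which no $a_v$ is repeated has sum $g$ if and only if it equals $\{a_v,a_w,b_{\ell(v)+\ell(w)}\}$ for an edge $vw$.*

We call the right-hand side *normalized* if it is represented by an integer $d$ with $n/2\le d\le5n/6$, or by $d=n$. An automorphism always achieves this. Indeed, an element of order $q\ge2$ can be mapped to $jn/q$ for any $j$ coprime to $q$. We take $j=1$ if $q=2$, $j=(q+1)/2$ if $q$ is odd, $j=q/2+1$ if $4\mid q$, and $j=q/2+2$ otherwise.

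**Lemma 8.** *Let $\Gamma$ be a nonempty graph with a sum labelling of range $M$. Let $n\ge800M(|V|+|S|)$ and let $d$ be normalized. For $I\subseteq V$ put*

$$x^I=e^{n-g}+e^{3g}+\sum_{s\in S}e^{b_s}+\sum_{v\in I}e^{a_v}+e^{f(I)},\qquad f(I)=d-2g-\sum_{s\in S}b_s-\sum_{v\in I}a_v.$$

*Then $x^I$ is a 0/1 solution of (1). It is irreducible if and only if $I$ is stable.*

*Proof.* The bound on $n$ gives $g<n/6$ and $3g<f(I)<n-g$, so the indices are distinct. Assign the value $-g$ to the index $n-g$ and the value $i$ to every other index $i$. The total value of $x^I$ is $d$.

If $I$ contains an edge $vw$ with sum $s$, then $x^I$ is reducible, since it properly dominates the homogeneous solution

$$e^{n-g}+e^{a_v}+e^{a_w}+e^{b_s}. \tag{3}$$

Conversely, let $y\le x^I$ be a homogeneous solution other than $0$ and $x^I$. Its value is a multiple of $n$ in $[-g,d+g]$. So the value is $0$, or it is $n$ and $d=n$. In the second case we replace $y$ by $x^I-y$. Now $y$ consists of the index $n-g$ and further indices with sum $g$. These cannot include $3g$ or $f(I)$, so $I$ contains an edge by Property 7. □

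**Example 9.** The same pattern already appears for $n=1009$, $d\equiv0$ and $g=140$. For $I\subseteq\{40,41,42\}$ consider

$$e^{869}+e^{420}+e^{58}+e^{59}+\sum_{i\in I}e^i+e^{612-\sum_{i\in I}i}.$$

The subsets of $\{40,41,42,58,59\}$ with sum $140$ are $\{40,41,59\}$ and $\{40,42,58\}$. So the vector is irreducible exactly if $I$ is stable in the path with vertices $41,40,42$.

To apply Lemma 8 to a graph with $\Omega(\sqrt n)$ vertices, we need a labelling whose range is linear in the number of vertices.

**Theorem 10.** *There are constants $c,\eta>0$ such that for every sufficiently large $K$ there is a graph $\Gamma=(V,E)$ with at least $cK$ vertices and the following properties.*

*(i) $\Gamma$ has maximum degree at most $7$ and a perfect matching.*

*(ii) At least $\eta\min\{|W|,|V\setminus W|\}$ edges leave any set $W\subseteq V$.*

*(iii) $\Gamma$ has a sum labelling of range $K$ with $O(\log K)$ edge sums.*

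The graph combines a small Margulis expander with a random generating set as in Alon and Roichman (1994). Its expansion is proved as for the zig-zag product (Reingold et al., 2002; Alon et al., 2001). Colouring by arcs of a character is also a known device (Katznelson, 2001). The point of the construction is that every variable shift leaves unchanged the coordinate that selects it. Both ends of an edge can then be tested with the same character, and a constant number of colours suffices.

We use the following form of the theorem of Margulis and of Gabber and Galil (1981); see Lee (2013, Theorem 2.3). Norms of functions are $L^2$ norms for the uniform probability measure. There is a constant $C_0$ such that for every $r\ge2$ and every $h\colon\mathbb Z_r^2\to\mathbb C$ with mean $\bar h$,

$$\|h-\bar h\|\le C_0\max_\sigma\|h\circ\sigma-h\|, \tag{4}$$

where $\sigma(\alpha,\beta)$ ranges over $(\alpha+1,\beta)$, $(\alpha,\beta+1)$, $(\alpha,\beta+\alpha)$ and $(\alpha+\beta,\beta)$.

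*Proof of Theorem 10. The shifts.* Let $p$ be a large prime and $r=\lceil20\ln p\rceil$. We claim that there are vectors $t_\alpha,\theta_\alpha\in\mathbb Z_p^2$, $\alpha\in\mathbb Z_r$, such that

$$\frac1r\sum_\alpha\cos\frac{2\pi\,\xi\cdot t_\alpha}{p}\le\frac12\qquad\text{for all }\xi\in\mathbb Z_p^2\setminus\{0\}, \tag{5}$$

$$\operatorname{dist}\Big(\frac{\theta_\alpha\cdot(t_\gamma-t_\alpha)}p,\ \mathbb Z\Big)\ge\frac1{100}\qquad\text{for all }\gamma\ne\alpha. \tag{6}$$

Choose the $t_\alpha$ independently and uniformly. By Hoeffding's inequality, (5) fails with probability at most $p^2e^{-r/8}\le p^{-1/2}$.

Next fix $\alpha$. The differences $t_\gamma-t_\alpha$, $\gamma\neq\alpha$, are independent and uniform. Each of the $p$ candidates $\theta_\alpha=(1,j)$ satisfies (6) with probability at least $(0.98-1/p)^{r-1}\ge p^{-1/2}$. These $p$ events are pairwise independent, since any two candidates are linearly independent. By Chebyshev's inequality, all candidates fail with probability at most $p^{-1/2}$. As $(r+1)p^{-1/2}<1$, the claim follows.

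*The graph.* Let $G=\mathbb Z_r^2\times\mathbb Z_p^2$. Let $\pi_0$ be the identity, and define six more permutations of $G$ by their values at $z=(\alpha,\beta,y)$:

$$\begin{aligned}
\pi_1z&=(\alpha+1,\beta,y), & \pi_2z&=(\alpha,\beta+1,y),\\
\pi_3z&=(\alpha,\beta,y+t_\alpha), & \pi_4z&=(\alpha,\beta+\alpha,y+t_\alpha),\\
\pi_5z&=(\alpha,\beta,y+t_\beta), & \pi_6z&=(\alpha+\beta,\beta,y+t_\beta).
\end{aligned}$$

The simple graph $\Gamma$ has two vertices $z^-,z^+$ for each $z\in G$, and it joins $z^-$ to $(\pi_iz)^+$ for $i=0,\dots,6$. Part (i) is clear.

*Part (ii).* We show that every $f\colon G\to\mathbb C$ of mean zero satisfies

$$\|f\|^2\le(6C_0+1)^2\sum_i\|f\circ\pi_i-f\|^2. \tag{7}$$

For each $\xi\in\mathbb Z_p^2$ consider the space of functions $f=h(\alpha,\beta)\exp(2\pi\mathrm i\,\xi\cdot y/p)$. These spaces are orthogonal, span all functions, and are invariant under every $\pi_i$. It thus suffices to treat $f$ of this form.

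Let $\varepsilon=\max_i\|f\circ\pi_i-f\|$. The maps $\pi_1$, $\pi_2$, $\pi_3^{-1}\pi_4$ and $\pi_5^{-1}\pi_6$ fix $y$ and act on $(\alpha,\beta)$ as the four maps in (4). Hence $\|h-\bar h\|\le2C_0\varepsilon$.

If $\xi=0$, then $\bar h=0$. Otherwise put $\omega(\alpha,\beta)=\exp(2\pi\mathrm i\,\xi\cdot t_\alpha/p)-1$. Then $|\omega|\le2$, and $\|\omega\|\ge1$ by (5). Therefore

$$\varepsilon\ge\|f\circ\pi_3-f\|=\|h\omega\|\ge|\bar h|-4C_0\varepsilon.$$

In both cases $\|f\|\le(6C_0+1)\varepsilon$, which proves (7).

Applied to centred indicator functions, (7) gives a constant $c_1>0$ with

$$\sum_i|\pi_i(U)\,\triangle\,U|\ge c_1\min\{|U|,|G\setminus U|\}\qquad\text{for all }U\subseteq G.$$

Let $W$ consist of the vertices $z^-$ with $z\in U$ and $z^+$ with $z\in U'$, and suppose that $b$ edges leave $W$. Then $|\pi_i(U)\triangle U'|\le b$ for every $i$. In particular $|U\triangle U'|\le b$, and so $|\pi_i(U)\triangle U|\le2b$. It follows that

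$$\min\{|W|,|V\setminus W|\}\le2\min\{|U|,|G\setminus U|\}+b\le(28/c_1+1)\,b.$$

*Part (iii).* For a residue $j\in\{0,\dots,p-1\}$ let $[j]=\lfloor100j/p\rfloor$. Give $z^-$ the position $-z$ and $z^+$ the position $z$. For $z=(\alpha,\beta,y)$ define the colours

$$\chi(z^-)=\big(-,\ [\theta_\alpha\cdot(y+t_\alpha)],\ [\theta_\beta\cdot(y+t_\beta)]\big),\qquad
\chi(z^+)=\big(+,\ [\theta_\alpha\cdot y],\ [\theta_\beta\cdot y]\big).$$

There are at most $2\cdot10^4$ colours. Let

$$\begin{aligned}
D_1&=\{(0,0,0),\ (1,0,0),\ (0,1,0)\},\\
D_2&=\{(0,0,t_\gamma),\ (0,\gamma,t_\gamma):\gamma\in\mathbb Z_r\},\\
D_3&=\{(0,0,t_\gamma),\ (\gamma,0,t_\gamma):\gamma\in\mathbb Z_r\}.
\end{aligned}$$

We claim that $z^-$ and $w^+$ are adjacent exactly if $w-z\in D_1$, or if for some $j\in\{2,3\}$ we have $w-z\in D_j$ and the $j$-th entries of the two colours agree.

Every edge satisfies this condition by the definition of the $\pi_i$. Conversely, the case $w-z\in D_1$ is clear. Suppose that $w-z\in D_2$ with parameter $\gamma$ and that the second entries agree. Then $w$ has the same first coordinate $\alpha$ as $z$, and

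$$[\theta_\alpha\cdot(y+t_\alpha)]=[\theta_\alpha\cdot(y+t_\gamma)].$$

By (6) we have $\gamma=\alpha$, so $w$ is $\pi_3z$ or $\pi_4z$. The case $j=3$ is symmetric.

Lemma 6 now applies with $\rho=4$ and $|S_{\chi\chi'}|\le4r+3$, the set being empty for two colours of equal sign. It gives a labelling of range $O(|V|)$ with $O(r)$ edge sums. By Bertrand's postulate we can choose $p$ so that the range is at most $K$ and $|V|=2r^2p^2\ge cK$. □

## 3 Compact representations of the database

This section is devoted to lower bounds that need no complexity assumption. The first one holds even if we store only the 0/1 solutions, only up to automorphisms, and tolerate many superfluous vectors.

**Theorem 11.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $d$. Let $X\subset\mathbb Z_+^{n-1}$ be a finite set such that*

*(a) every 0/1 vector in $H_n(d)$ has an automorphic image in $X$, and*

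*(b) no $x\in X$ satisfies $x\ge y$ and $x\ne y$ for a homogeneous solution $y$ with $\|y\|_1=4$.*

*Then $L(X)\ge2^{c\sqrt n}$.*

The splitting step in the proof is the standard one for monotone circuits (Hyafil, 1979; Jerrum and Snir, 1982).

*Proof.* Replace $X$ by the union of its automorphic images. This preserves (b) and multiplies $L(X)$ by $O(n)$. We may now assume that $d$ is normalized and that $X$ contains all 0/1 vectors of $H_n(d)$.

Let $M=\lfloor\sqrt{n/4000}\rfloor$, and take the graph $\Gamma$ of Theorem 10 for $K=M$. It has $k=\Omega(\sqrt n)$ vertices and $|S|=O(\log n)$ edge sums. Since $k+|S|\le3M+2\le5M$, Lemma 8 shows that $x^I\in X$ for every stable set $I$.

*A random stable set.* Mark each vertex independently with probability $1/2$, and let $I$ consist of the marked vertices with no marked neighbour. Each vertex lies in $I$ with probability at least $2^{-8}$. Hence $\mathbb E|I|\ge k/256$, and with $t=k/2048$ we get

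$$\Pr(|I|\ge4t)\ge1/512. \tag{8}$$

The events $v\in I$ are independent for vertices at mutual distance at least $3$. A ball of radius $2$ has at most $50$ vertices. So every $T\subseteq V$ satisfies

$$\Pr(I\cap T=\emptyset)\le(1-2^{-8})^{|T|/50}. \tag{9}$$

*Splitting a solution.* Fix a smallest circuit for $X$. Let $X_\nu$ be the set carried by the node $\nu$, and put

$$Y_\nu=\{y\in\mathbb Z_+^{n-1}:X_\nu+y\subseteq X\},\qquad \mu(x)=\sum_{v\in V}x_{a_v}.$$

Let $I$ be stable with $|I|\ge4t$. We walk from the output node towards the sources and maintain a decomposition $x^I=x'+y'$ with $x'\in X_\nu$ and $y'\in Y_\nu$. Initially $y'=0$. At a union node we move to a predecessor whose set contains $x'$. At a sum node we write $x'=x''+x'''$ with summands from the two predecessors and $\mu(x'')\ge\mu(x''')$. We move to the predecessor of $x''$, replace $x'$ by $x''$, and add $x'''$ to $y'$.

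A step at most halves $\mu(x')$, and $\mu(x')\le1$ at a source. We stop as soon as $\mu(x')\le2t$. At that moment $\mu(x')\ge t$ and $\mu(y')\ge t$.

The *type* of $I$ consists of the final node $\nu$ and the restriction of $x'$ to the coordinates $n-g$, $3g$ and $b_s$, $s\in S$. There are at most $2^{|S|+2}L(X)$ types.

*Each type is unlikely.* Fix a type that occurs. Let $P$ be the set of vertices $v$ such that $x'_{a_v}=1$ for some $I$ of this type. Define $Q$ in the same way from $y'$. Then $|P|,|Q|\ge t$.

No edge joins a vertex $v\in P$ to a vertex $w\in Q$. Otherwise take $x'$ from a set that witnesses $v\in P$ and $y'$ from a set that witnesses $w\in Q$. Both belong to the same node, so $x'+y'\in X$. Both sets have the same type, so $x'+y'$ equals $1$ in the coordinates $n-g$, $3g$ and $b_s$. It is also positive in $a_v$ and $a_w$. It therefore properly dominates the vector (3), contrary to (b).

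In particular, the partners of the vertices of $Q$ in a perfect matching lie outside $P$, so $|V\setminus P|\ge t$. At least $\eta t$ edges leave $P$, and all of them end in $T=V\setminus(P\cup Q)$. Hence $|T|\ge\eta t/7$. Every $I$ of the given type avoids $T$. Summing (9) over the types and using (8), we obtain

$$2^{|S|+2}\,L(X)\,(1-2^{-8})^{\eta t/350}\ge1/512.$$

Since $t=\Omega(\sqrt n)$ and $|S|=O(\log n)$, the theorem follows. □

**Corollary 12.** *Let $X$ be one of $H_n(d)$, $R_n$ and $I_n$. For all sufficiently large $n$,*

$$L(X)=2^{\Theta(\sqrt n)}\qquad\text{and}\qquad |X|^{\delta}\le L(X)\le n(|X|+1),$$

*where $\delta>0$ is an absolute constant.*

*Proof.* These sets satisfy (a) for a suitable right-hand side. They satisfy (b) because their elements are irreducible. Building each vector from at most $n$ unit vectors gives $L(X)\le n(|X|+1)$. Now combine Theorems 4 and 11. □

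We next consider linear descriptions. For these we embed an arbitrary bounded-degree graph, at the price of logarithmic factors.

**Lemma 13.** *Let $F$ be a graph with $N=2^m$ vertices, $m\ge1$, and maximum degree at most $\Delta$, where $\Delta\geq1$. Let $F'$ arise from $F$ by replacing each edge with a path that has $2m$ inner vertices. Then a sum labelling of $F'$ of range $O(\Delta^2m^2N)$ can be computed in polynomial time.*

*Proof.* We use routing in the network of Beneš (1965). For every injective partial map $\sigma$ of $\{0,\dots,N-1\}$ to itself, one can compute in polynomial time injective maps $z_0,\dots,z_{2m}$ from its domain to $\{0,\dots,N-1\}$ such that

$$z_0(v)=v,\qquad z_{2m}(v)=\sigma(v),\qquad z_j(v)-z_{j-1}(v)\in\{0,\pm2^{\min\{j-1,\,2m-j\}}\}.$$

Identify the vertices of $F$ with $\mathbb Z_N$. Orient the edges and partition them into at most $2\Delta$ matchings. For the $i$-th matching, route the map that sends $v$ to $-w\bmod N$ for each of its arcs $(v,w)$.

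An original vertex $v$ receives the colour $*$ and the position $v\in\mathbb Z_N$. The $j$-th inner vertex on an arc $(v,w)$ of the $i$-th matching receives the colour $(i,j,z_j(v)-z_{j-1}(v))$ and the position $(-1)^jz_j(v)$. There are $O(\Delta m)$ colours, and colour and position together determine the vertex.

To the colours $(i,j,\delta)$ and $(i,j-1,\delta')$ assign the set $\{(-1)^j\delta\}$. To $(i,1,\delta)$ and $*$ assign $\{-\delta\}$. To $(i,2m,\delta)$ and $*$ assign $\{0\}$. All other pairs receive the empty set. Since each $z_j$ is injective, these sets select exactly the edges of $F'$. Lemma 6 completes the proof. □

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that projects onto $P$. It does not increase on passing to faces or projections.

**Theorem 14.** *For all sufficiently large $n$ and all $d$, the polytope $P=\operatorname{conv}(H_n(d)\cap\{0,1\}^{n-1})$ satisfies*

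$$2^{\Omega(\sqrt n/\log^{5/2}n)}\le\operatorname{xc}(P)\le2^{O(\sqrt n)}.$$

*Proof.* By Theorem 4, $P$ has $2^{O(\sqrt n)}$ vertices, which gives the upper bound.

For the lower bound, normalize $d$. Göös et al. (2018, Theorem 1 and the sentence following it) construct bounded-degree graphs $F$ on $N$ vertices whose stable set polytopes have extension complexity $2^{\Omega(N/\log N)}$. Adding isolated vertices, we take $N$ to be a power of two. The graph $F'$ has $O(N\log N)$ vertices and edges, and a sum labelling of range $O(N\log^2N)$. Thus Lemma 8 applies to $F'$ for some $N=\Theta(\sqrt n/\log^{3/2}n)$.

Consider the face of $P$ on which the coordinates $n-g$, $3g$ and $b_s$, $s\in S$, equal $1$, and project it onto the coordinates $a_v$. Each vertex of the face projects to a stable set of $F'$, for otherwise it would properly dominate a vector (3). Each stable set $I$ is the image of $x^I$. So the projection is the stable set polytope of $F'$.

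As observed by Avis and Tiwary (2015), this polytope has a face that projects onto the stable set polytope of $F$. On each path with inner vertices $w_1,\dots,w_{2m}$, require that exactly one of $w_{2j-1}$ and $w_{2j}$ is chosen, for every $j$. This is possible precisely when at most one end of the path is chosen. Hence $\operatorname{xc}(P)\ge2^{\Omega(N/\log N)}$. □

## 4 Extracting solutions within variable bounds

An application needs only the solutions that respect its variable bounds. For $u\in\{0,\dots,n\}^{n-1}$ we write

$$H_n(d,u)=\{x\in H_n(d):x\le u\}.$$

A subsystem is obtained by setting some $u_i$ to $0$. By Theorem 4, this set can always be listed in time $2^{O(\sqrt n)}$. We ask whether one can do much better when it is small.

We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $q$ clauses cannot be decided in time $2^{o(q)}$ (Impagliazzo et al., 2001). We also use the quasi-linear PCP theorem (Dinur, 2007), combined with the reductions of Papadimitriou and Yannakakis (1991). Together they give constants $\Delta,\varepsilon,C_1>0$ and a polynomial-time reduction with the following properties. A formula with $q$ clauses, $q$ large, is mapped to an integer $\tau_0\le N$ and a graph $F$ of maximum degree at most $\Delta$ on $N$ vertices, where $q\le N\le q\log^{C_1}q$. The stability number satisfies $\alpha(F)\ge\tau_0$ if the formula is satisfiable, and $\alpha(F)\le\tau_0-\varepsilon N$ otherwise. By padding, $N$ may be taken to be a power of two.

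**Theorem 15.** *Consider the problem of listing $H_n(1,u)$, given a prime $n$ and bounds $u$. Let $t=|H_n(1,u)|$.*

*(i) Unless $\mathrm P=\mathrm{NP}$, no algorithm solves it in time $(n+t)^{O(1)}$.*

*(ii) There is a constant $C$ such that, under ETH, no algorithm solves it in time $2^{\sqrt n/\log^Cn}\,(n+t)^{O(1)}$.*

*Both statements remain true if the time bound is required only for inputs with $t<n$.*

*Proof.* Given a formula, construct $F$ with $N=2^m$ vertices, and let $\Gamma=F'=(V,E)$ be the graph of Lemma 13. It has $k=O(N\log N)$ vertices, $O(k)$ edges, and a sum labelling of range $K=O(N\log^2N)$.

Subdividing an edge twice raises the stability number by one (Poljak, 1974). Put $\tau=\tau_0+m|E(F)|\le k$. Then $\alpha(\Gamma)\ge\tau$ if the formula is satisfiable, and $\alpha(\Gamma)\le\tau-\varepsilon N$ otherwise.

*The instance.* Let $M$ be the least power of two with $M\ge K\log^2N$, and define $\kappa$ by $2^\kappa=32M$. Define $a_v$, $b_s$ and $g$ by (2), and let $\mu_s$ be the number of edges with sum $s$. We allow the following indices.

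| Index | Upper bound |
|---|---|
| $a_v$ for $v\in V$ | $1$ |
| $b_s$ for $s\in S$ | $\mu_s$ |
| $100M+2^j$ for $0\le j<\kappa$ | $1$ |
| $100M$ | $\kappa$ |

The indices in the last two rows are called *fillers*. The *weight* of a vector $x$ is the integer $\sum_iix_i$. Let $W=O(Mk)$ be the weight of the vector of upper bounds in the table, and put

$$B=\sum_s\mu_sb_s,\qquad \Theta=B+20M\tau+100M\kappa.$$

Then $g<\Theta\le W$. Choose a prime $n$ with $2W<n\le4W$. Allow one more index $h=n+g-\Theta$ with upper bound $1$, noting that $W<h<n$. All other bounds are $0$. The right-hand side is $g$; since $n$ is prime, an automorphism turns it into $1$.

*Its solutions.* Every solution $x\le u$ has weight at most $h+W<2n+g$, and hence weight $g$ or $n+g$. By Property 7, the solutions of weight $g$ are the vectors $e^{a_v}+e^{a_w}+e^{b_{\ell(v)+\ell(w)}}$ with $vw\in E$. We call them *short*. They are irreducible, and there are $|E|<n$ of them.

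A solution of weight $n+g$ contains $h$, and its remaining part has weight $\Theta$. It is irreducible exactly if it dominates no short solution. We show that such a solution exists if and only if the formula is satisfiable.

Suppose that $\Gamma$ has a stable set of size $\tau$. Its indices $a_v$ have weight at least $20M\tau$. Delete vertices until the weight is at most $20M\tau$. The deficit is then less than $21M<2^\kappa$. Add the fillers $100M+2^j$ that correspond to the binary digits of the deficit, and enough copies of $100M$ to make $\kappa$ fillers in all. Add $\mu_s$ copies of each $b_s$, and add $h$. The result has weight $n+g$ and dominates no short solution.

Now suppose that $\alpha(\Gamma)\le\tau-\varepsilon N$, and let $x\le u$ dominate no short solution. Put $I=\{v:x_{a_v}=1\}$, and let $\mu$ be the sum of the $\mu_s$ over all $s$ with $x_{b_s}=0$. Then $I$ spans at most $\mu$ edges, so $|I|\le\alpha(\Gamma)+\mu$. Apart from $h$, the weight of $x$ is at most

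$$\begin{aligned}
&(B-28M\mu)+(20M+K)(\tau-\varepsilon N+\mu)+(200\kappa+32)M\\
&\qquad\le\Theta-20\varepsilon MN+Kk+(100\kappa+32)M.
\end{aligned}$$

We have $Kk=O(MN/\log N)$ and $\kappa=O(\log N)$. So this weight is less than $\Theta$ for large $N$.

*The reduction.* The formula is thus unsatisfiable exactly if $t=|E|$. Run a listing algorithm for the time that its bound allows when $t=|E|$. Declare the formula unsatisfiable if it stops with exactly $|E|$ vectors, and satisfiable otherwise. We have

$$q\le n=O(N^2\log^5N)=O(q^2\log^{2C_1+5}q).$$

An algorithm as in (i) would therefore decide 3-SAT in polynomial time. An algorithm as in (ii) with $C=C_1+3$ would decide it in time $2^{o(q)}$. □

The homogeneous case behaves differently. The following algorithm is a completion procedure in the spirit of Pottier (1996), started from a set of points that we can enumerate directly.

Delete all variables with $u_i=0$, and let $\kappa=\lfloor\log_2n\rfloor+1$. A *move* is a nonzero vector $v$ with entries in $\{0,\pm1\}$ and $\sum_iiv_i\equiv0\pmod n$ that has at most $\kappa$ nonzero entries, the first of them equal to $1$. Since $2^\kappa>n$, any $\kappa$ coordinates have two subsets with congruent sums. So any $\kappa$ coordinates contain the support of a move. An integer point $x$ of the box $[0,u]$ is *blocked* if $x-v$ lies outside the box for every move $v$.

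**Algorithm 16.**

*Input:* $n$ and $u$.

*Output:* the set $H_n(0,u)$.

1. Compute all blocked points, and let $\mathcal L$ consist of those that lie in $H_n(0,u)$.
2. For every move $v$ and all $y^1,\dots,y^j\in\mathcal L$ with $0\le j\le\kappa$, repetitions allowed, add $v+y^1+\dots+y^j$ to $\mathcal L$ if it lies in $H_n(0,u)$.
3. If $\mathcal L$ has grown, return to step 2. Otherwise output $\mathcal L$.

**Theorem 17.** *Algorithm 16 is correct and can be implemented to run in time $(n+|H_n(0,u)|)^{O(\log n)}$.*

*Proof.* Suppose that some vector of $H_n(0,u)$ is missing from the output, and let $x$ be the lexicographically smallest one. It is not blocked, so $x'=x-v$ lies in the box for some move $v$. Write $x'=y^1+\dots+y^j$ as a sum of irreducible homogeneous solutions, with $j=0$ if $x'=0$. Each $y^i$ lies in the box and is lexicographically smaller than $x$, so it belongs to $\mathcal L$.

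Since $x$ is irreducible, each $y^i$ exceeds $x$ in some coordinate $c$. This forces $v_c=-1$ and $y^i_c=x'_c>0$. Different summands must use different coordinates, so $j\le\kappa$. But then step 2 adds $x$, a contradiction.

For the running time we count the blocked points. A blocked point has fewer than $\kappa$ coordinates with $0<x_i<u_i$, since otherwise a move supported on them could be subtracted. These coordinates and their values can be chosen in $n^{O(\log n)}$ ways. Each remaining coordinate equals $0$ or $u_i$.

On any $\kappa$ of the remaining coordinates, at least one of the $2^\kappa$ patterns is excluded. Indeed, take a move $v$ supported there. A blocked point cannot have $x_i=u_i$ wherever $v_i=1$ and $x_i=0$ wherever $v_i=-1$. By the lemma of Sauer (1972) and Shelah (1972), at most $\sum_{j<\kappa}\binom nj$ patterns remain in total. Hence there are $n^{O(\log n)}$ blocked points.

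The same bound holds for the subsystem of the first $i$ variables, and the truncation of a blocked point is blocked in that subsystem. We can therefore generate the blocked points one coordinate at a time, in time $n^{O(\log n)}$.

Step 2 is executed at most $|H_n(0,u)|+1$ times. Each execution tests at most $(2n)^\kappa(|H_n(0,u)|+1)^\kappa$ vectors, and each test takes polynomial time. □

*Remark 18.* Our lower bounds concern irreducibility, not optimization over a group relaxation. In the lifting polyhedron of Jach et al. (2006, Theorem 12), the inequalities that come from reducible solutions are implied by the others. Including them turns the separation problem into a longest path problem in a layered network with $n$ nodes per layer. It is the exclusion of reducible vectors that is expensive, and by Theorem 11 this is so even for reducing solutions of norm four.

**Conclusions.** Among Minkowski circuits, the explicit database of irreducible solutions is optimal up to a constant factor in the exponent. Up to logarithmic factors in the exponent, the same is true of the list of irreducible 0/1 solutions as a linear formulation and, under ETH, of scanning the database for inhomogeneous solutions within bounds. These results are asymptotic, and our constants are far too small to say anything about $n\le52$.

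Several questions remain open.

- What is the best exponent $\delta$ in Corollary 12?
- Can the logarithmic factors in Theorems 14 and 15 be removed?
- Does Theorem 15 hold for subsystems without upper bounds? Our reduction uses the bounds in an essential way.
- Can $H_n(0,u)$ be listed in time polynomial in $n$ and its cardinality?

## References

N. Alon, O. Angel, I. Benjamini, and E. Lubetzky. Sums and products along sparse graphs. *Israel Journal of Mathematics*, 188, 2012. arXiv:0905.0135.

N. Alon, A. Lubotzky, and A. Wigderson. Semi-direct product in groups and zig-zag product in graphs: connections and applications. In *Proceedings of FOCS*, 2001.

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures and Algorithms*, 5, 1994.

D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153, 2015.

V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

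S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995, 2014.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

J. Dixmier, P. Erdős, and J.-L. Nicolas. Sur le nombre d'invariants fondamentaux des formes binaires. *Comptes Rendus de l'Académie des Sciences Paris, Série I*, 305:319–322, 1987.

A. Durand, M. Hermann, and L. Juban. On the complexity of recognizing the Hilbert basis of a linear Diophantine system. *Theoretical Computer Science*, 270, 2002.

P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 1941.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22, 1981.

R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558, 1969.

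M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47, 2018. arXiv:1604.07062.

F. Harary. Sum graphs and difference graphs. *Congressus Numerantium*, 72, 1990.

J. C. Harris and D. L. Wehlau. Non-negative integer linear congruences. *Indagationes Mathematicae*, 17, 2006. arXiv:math/0409489.

L. Hyafil. On the parallel evaluation of multivariate polynomials. *SIAM Journal on Computing*, 8, 1979.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

M. Jach, M. Köppe, and R. Weismantel. Nondecomposable solutions to group equations and an application to polyhedral combinatorics. *4OR*, 4, 2006.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 1982.

S. Jukna. Tropical complexity, Sidon sets, and dynamic programming. *SIAM Journal on Discrete Mathematics*, 30, 2016.

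Y. Katznelson. Chromatic numbers of Cayley graphs on $\mathbb Z$ and recurrence. *Combinatorica*, 21, 2001.

M. Köppe, Q. Louveaux, R. Weismantel, and L. A. Wolsey. Extended formulations for Gomory corner polyhedra. *Discrete Optimization*, 1:141–165, 2004.

J. R. Lee. On expanders from the action of $GL(2,\mathbb Z)$. arXiv:1301.6296, 2013.

H. H. Nguyen and V. H. Vu. Classification theorems for sumsets modulo a prime. *Journal of Combinatorial Theory, Series A*, 116, 2009. arXiv:0811.1310.

J. E. Olson. Sums of sets of group elements. *Acta Arithmetica*, 28:147–156, 1975.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15, 1974.

K. Pommerening. The indecomposable solutions of linear congruences. arXiv:1703.03708, 2017.

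L. Pottier. The Euclidean algorithm in dimension $n$. In *Proceedings of ISSAC*, 1996.

O. Reingold, S. Vadhan, and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics*, 155, 2002.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

P. Scherk. Distinct elements in a set of sums. *American Mathematical Monthly*, 62, 1955.

S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41, 1972.
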